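# NONEXPANSIVE BREGMAN PROJECTIONS, LIMIT CYCLES AND QUADRIC KERNELS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when Bregman projections are nonexpansive in some metric. Let $f$ be a Legendre function on a real reflexive Banach space $E$ with $\dim E\ge2$, and assume that $\nabla f$ and $\nabla f^*$ are norm continuous, as is automatic in finite dimensions. We prove that some metric inducing the norm topology makes all Bregman projections of $f$ nonexpansive if and only if $E$ is isomorphic to a Hilbert space and $f$ is affinely equivalent to one of six explicit functions. Five of the six are not quadratic. The same six are exactly the functions for which every cyclic projection sequence with a norm cluster point in $\operatorname{int}\operatorname{dom}f$ converges to a cycle, whether or not the sets intersect. For every other $f$, some product of projections onto hyperplanes has an orbit of period two, and some product of projections onto half-spaces has a horseshoe.

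*2020 Mathematics Subject Classification*: 47H09, 47J25, 52A41, 53A15, 90C25.

*Key words and phrases*: Bregman projection, Generalized projection, Relatively nonexpansive mapping, Inconsistent feasibility problem, Limit cycle, Quadric, Shrinking projection method.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space, let $f:E\to(-\infty,+\infty]$ be a Legendre function, and put $\Omega=\operatorname{int}\operatorname{dom}f$. The Bregman distance [3] is
$$D(z,x)=f(z)-f(x)-\langle z-x,\nabla f(x)\rangle,\qquad z\in E,\ x\in\Omega .$$
For a closed convex set $C$ meeting $\Omega$, the Bregman projection $\Pi_Cx$ is the minimizer of $D(\cdot,x)$ on $C$. If $E$ is uniformly convex and uniformly smooth and $f=\frac12\|\cdot\|^2$, then $\Pi_C$ is Alber's generalized projection [2]. If $E$ is moreover a Hilbert space, it is the metric projection $P_C$.

Liou [1] used generalized projections to find a common solution of an equilibrium problem, a monotone inclusion and two fixed point problems. As he recalls, the nonexpansiveness of $P_C$ is peculiar to Hilbert space (see Phelps [5] for dimension at least three). The Banach space theory therefore rests on the inequality
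$$D(z,Sx)\le D(z,x),\qquad z\in F(S),\tag{1.1}$$
which underlies relatively nonexpansive mappings [6]. Here $F(S)$ is the fixed point set of $S$. For a composition of several mappings, (1.1) gives information only at their common fixed points. Accordingly, [1] assumes that a common solution exists.

Nonexpansiveness gives more, as the following classical theorem shows.

**Theorem 1.1.** (see [7]). *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of a Hilbert space, one of them bounded. Then every orbit of $P_{C_m}\cdots P_{C_1}$ converges weakly to a fixed point of this mapping.*

The sets need not intersect. A fixed point and its successive projections form a *cycle*. The Bregman analogue of this iteration is
$$x_{k+1}=Gx_k,\qquad G=\Pi_{C_m}\cdots\Pi_{C_1}.\tag{1.2}$$
For sets with empty intersection, convergence has been obtained by changing (1.2). Byrne and Censor [9] use simultaneous projections, Censor, De Pierro and Zaknoon [10] use vanishing steps, and Bauschke, Combettes and Noll [11] alternate left and right projections. See the survey [8].

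Two questions arise. For which $f$ are the projections $\Pi_C$ nonexpansive in *some* metric, not necessarily a norm? For which $f$ does the unmodified method (1.2) converge to cycles?

We answer both, assuming that $\dim E\ge2$ and that $\nabla f,\nabla f^*$ are norm continuous. In the first question the metric is required to induce the norm topology. In the second we consider orbits having a norm cluster point in $\Omega$. The answers coincide (Theorem 3.1): $f$ must be affinely equivalent to one of the following functions on a Hilbert space, where $x=(t,x')$ is an orthogonal splitting with $t\in\mathbb R$.

| | $f(x)$ | $\Omega$ | curvature of the metric |
|---|---|---|---|
| 1 | $\lvert x\rvert^2$ | whole space | zero |
| 2 | $(1+\lvert x'\rvert^2)/t$ | $t>0$ | zero |
| 3 | $\sqrt{1+\lvert x\rvert^2}$ | whole space | positive |
| 4 | $-\sqrt{1-\lvert x\rvert^2}$ | $\lvert x\rvert<1$ | negative |
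| 5 | $-\sqrt{t-\lvert x'\rvert^2}$ | $t>\lvert x'\rvert^2$ | negative |
| 6 | $-\sqrt{t^2-1-\lvert x'\rvert^2}$ | $t>\sqrt{1+\lvert x'\rvert^2}$ | negative |

No second derivatives are assumed. In rows 2–6 the Bregman projection is in general not the nearest point mapping of the metric, so its nonexpansiveness does not come from the theory of geodesic spaces. On a sphere, nearest point mappings can even increase distances.

Our necessity proof reduces the problem to a property of parallel plane sections of a convex hypersurface. That property is related to the characterizations of quadrics by Blaschke and Alexandrov [12]. The reduction is followed by a regularity argument of a kind familiar from functional equations [14], and then by the Maschke–Pick–Berwald theorem [13]. We prove all of these steps in the form needed.

Section 4 applies the result to the shrinking projection method, and proves the weak convergence statement of Theorem 1.1 for row 4. Our results concern projections. We make no claim of nonexpansiveness for resolvents of general monotone operators.

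## 2. PRELIMINARIES

By a *kernel* we mean a Legendre function $f$ on $E$, in the sense of [4], such that $\nabla f$ and $\nabla f^*$ are norm continuous on the interiors of the respective domains. Every Legendre function on $\mathbb R^n$ is a kernel. We write
$$h=f^*,\qquad \Omega^*=\operatorname{int}\operatorname{dom}h,\qquad \partial_ah(\xi)=\langle\nabla h(\xi),a\rangle .$$
All sets onto which we project are closed, convex and meet $\Omega$.

**Lemma 2.1.** (see [4]). *Let $f$ be a kernel. Then $h$ is a kernel on $E^*$, the functions $f$ and $h$ are strictly convex on $\Omega$ and $\Omega^*$, and $\nabla f:\Omega\to\Omega^*$ is a bijection with inverse $\nabla h$. For $x\in\Omega$, the function $D(\cdot,x)$ is coercive, and $\Pi_Cx$ exists, is unique and lies in $\Omega$. It is the unique $x'\in C\cap\Omega$ with*
$$\langle z-x',\nabla f(x)-\nabla f(x')\rangle\le0,\qquad z\in C.\tag{2.1}$$
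*In particular, $D(z,x')+D(x',x)\le D(z,x)$ for $z\in C$.*

For $a\in E^*\setminus\{0\}$, let $I_a$ be the open interval $\{\langle x,a\rangle:x\in\Omega\}$.

**Lemma 2.2.** *For $\xi\in\Omega^*$ and $b\in I_a$, there is a unique number $\lambda=\lambda(\xi;a,b)$ with $\xi+\lambda a\in\Omega^*$ and $\partial_ah(\xi+\lambda a)=b$. It is jointly continuous in $(\xi,a,b)$ and strictly increasing in $b$. In the variable $\xi=\nabla f(x)$, the projection onto $\{\langle\cdot,a\rangle=b\}$ is*
$$P_{a,b}\,\xi=\xi+\lambda(\xi;a,b)\,a,$$
*and the projection onto $\{\langle\cdot,a\rangle\le b\}$ is $\xi\mapsto\xi+\min\{\lambda,0\}a$.*

*Proof.* Existence and the formulas follow from (2.1). The function $t\mapsto\partial_ah(\xi+ta)-b$ is strictly increasing. Its signs at $\lambda\pm\varepsilon$ persist under small changes of $(\xi,a,b)$, which gives continuity. ■

In particular, the projection onto a hyperplane is the product of the projections onto its two half-spaces.

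To *normalize $f$ at $x_0\in\Omega$* means to replace it by $x\mapsto D(x_0+x,x_0)$. This conjugates the projections by a translation. Afterwards $f$, $\nabla f$, $h$ and $\nabla h$ all vanish at $0$.

**Definition 2.1.** A kernel $f$ is *quadric* if, after normalization at some point, there are an equivalent Hilbert norm $|\cdot|$ on $E$ with inner product $(\cdot|\cdot)$, a vector $e\in E$ and a number $\kappa$ such that
$$\kappa f(x)^2+2\big(1+(x|e)\big)f(x)=|x|^2,\qquad x\in\Omega.\tag{2.2}$$
In this situation we identify $E^*$ with $E$ through the inner product and put
$$\ell(x)=1+(x|e),\qquad \rho=\ell+\kappa f .$$

**Lemma 2.3.** *If a normalized kernel satisfies (2.2), then $\rho>0$ and $f$ is $C^\infty$ on $\Omega$. Moreover, $h$ satisfies (2.2) on $\Omega^*$ with parameters $(-\kappa-|e|^2,\,-e)$.*

*Proof.* Put $\xi=\nabla f(x)$. Differentiating (2.2) gives $\rho\xi+fe=x$. Take the inner product with $x$ and use $|x|^2=f(\rho+\ell)$ to get
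$$\rho\,(x|\xi)=f\,(\rho+1).$$
If $\rho(x)=0$, then $f(x)=0$ and so $x=0$, whereas $\rho(0)=1$. Hence $\rho>0$ on the connected set $\Omega$, and the implicit function theorem gives smoothness.

Write $h=h(\xi)=(x|\xi)-f$. The identities above give $f=\rho h$ and $x=\rho(\xi+he)$. Inserting these in the definition of $\rho$ yields
$$1/\rho=1-(\xi|e)-(\kappa+|e|^2)h.$$
Dividing $f+h=(x|\xi)$ by $\rho$ yields $h+h/\rho=|\xi|^2+h\,(\xi|e)$. Together, the last two equations are the assertion about $h$. ■

Two functions are *affinely equivalent* if one is obtained from the other by an affine isomorphism of the underlying spaces, multiplication by a positive constant and addition of a continuous affine function.

**Proposition 2.1.** *The quadric kernels are exactly the functions affinely equivalent to those in the table of Section 1, extended outside $\Omega$ as closed convex functions.*

*Proof.* If $\kappa=0$, then $f=|x|^2/(2\ell)$. This gives row 1 for $e=0$ and row 2 for $e\ne0$. If $\kappa\ne0$, then $f=(\rho-\ell)/\kappa$. Choosing the splitting so that $(x|e)=|e|t$, we have
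$$\rho^2=\ell^2+\kappa|x|^2=1+2|e|t+(|e|^2+\kappa)t^2+\kappa|x'|^2 .$$
Completing the square gives row 3 for $\kappa>0$. For $\kappa<0$ we get row 4, 5 or 6 according as $|e|^2+\kappa$ is negative, zero or positive. The set $\Omega$ is the whole listed domain, because the gradient of a Legendre function blows up at $\partial\Omega$.

Conversely, the listed functions are convex and smooth, and their gradients blow up at the boundary. Up to affine equivalence, conjugation fixes rows 1 and 6, exchanges rows 2 and 5, and exchanges rows 3 and 4. So all six are kernels. Each arises from (2.2) as above, and being a quadric kernel is preserved by affine equivalence. ■

## 3. MAIN RESULTS

In this section $E$ is reflexive, $\dim E\ge2$, and $f$ is a kernel. We begin by constructing the metric for a quadric kernel. For $v\ne0$, put $u_v(x)=\langle v,\nabla f(x)\rangle$.

**Lemma 3.1.** *Suppose that $f$ satisfies (2.2). Then*
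$$g_x(v,w)=f''(x)[v,w]/\rho(x)$$
*is a Riemannian metric on $\Omega$. Its length distance $d$ induces the norm topology, and straight segments are shortest paths. For each $v\ne0$ there is a strictly increasing function $\Theta_v$ such that $B_v=\Theta_v\circ u_v$ satisfies*
$$B_v(x)-B_v(y)\le d(x,y).\tag{3.1}$$
*For $x\ne y$, equality holds if and only if $v$ is a positive multiple of $x-y$.*

*Proof.* Differentiating (2.2) twice in the direction $v$ gives
$$\rho(x)f''(x)[v,v]=p_v(u_v(x)),\qquad p_v(u)=|v|^2-2(v|e)u-\kappa u^2.\tag{3.2}$$
Thus $u(t)=u_v(x+tv)$ solves $\rho(x+tv)u'=p_v(u)$. If $p_v(u_v(x))=0$, uniqueness for this equation would make $u$ constant, contrary to strict convexity. Hence $p_v>0$ on the interval $u_v(\Omega)$.

By (3.2), the positive definite form $\rho f''(x)$ is a finite rank perturbation of the inner product, so it is coercive. It depends continuously on $x$. Therefore $g$ is locally uniformly equivalent to the inner product, and $d$ induces the norm topology.

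Let $\Theta_v$ be a primitive of $p_v^{-1/2}$ on $u_v(\Omega)$. By (3.2),
$$B_v'(x)[w]=\frac{f''(x)[v,w]}{\sqrt{\rho(x)f''(x)[v,v]}}=\frac{g_x(v,w)}{\sqrt{g_x(v,v)}}\le\sqrt{g_x(w,w)}.\tag{3.3}$$
For $w\ne0$, equality holds exactly when $w$ is a positive multiple of $v$. Integration along paths proves (3.1). Taking $v=x-y$ shows that the segment from $y$ to $x$ is a shortest path. Integration along this segment then gives the equality case for general $v$. ■

**Remark 3.1.** The metric $g$ has constant curvature $\kappa$. For $\kappa\ne0$ we have $g=\rho''/(\kappa\rho)$ with $\rho^2=\ell^2+\kappa|x|^2$. This is the pullback, under $x\mapsto(\ell/\rho,x/\rho)$, of the metric $\kappa^{-1}ds^2+|dy|^2$ on the sphere or hyperboloid $s^2+\kappa|y|^2=1$. For $\kappa=0$ it is the pullback of the flat metric under $x\mapsto x/\ell$. Row 3 gives the gnomonic model of a hemisphere, and row 4 gives the Beltrami–Klein model.

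**Lemma 3.2.** *Suppose that $f$ satisfies (2.2). Let $x'=\Pi_Cx$ and $y'=\Pi_Cy$. Then $d(x',y')\le d(x,y)$. If equality holds and $v=x-y\neq0$, then $x'-y'$ is a positive multiple of $v$ and $u_v(y')=u_v(y)$.*

*Proof.* We may assume $w=x'-y'\ne0$. By (2.1), $u_w(x')\le u_w(x)$ and $u_w(y')\ge u_w(y)$. Hence
$$d(x',y')=B_w(x')-B_w(y')\le B_w(x)-B_w(y)\le d(x,y).\tag{3.4}$$
Equality in the last step makes $w$ a positive multiple of $v$. Equality in the preceding step forces $u_w(y')=u_w(y)$. ■

We turn to arbitrary kernels. For $a\ne0$ and $b<b'$ in $I_a$, consider
$$\sigma(\xi)=\lambda(\xi;a,b')-\lambda(\xi;a,b),\qquad\xi\in\Omega^*.\tag{3.5}$$
This function is positive, continuous and constant along lines parallel to $a$. The following condition turns out to be decisive.

**(H)** *For each fixed $a\ne0$, any two functions of the form (3.5) are proportional.*

**Lemma 3.3.** *Suppose that (H) fails. Then the following hold.*

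(a) *There is a continuous injective curve $x:(-L_0,0]\to\Omega$ such that, for any $L,L'\in(0,L_0)$, some finite product of projections onto hyperplanes fixes $x(0)$ and sends $x(-L)$ to $x(-L')$.*

(b) *Some finite product of projections onto hyperplanes has an orbit of period two.*

(c) *Some finite product $G$ of projections onto half-spaces has a horseshoe: there are disjoint nonempty compact sets $K_0,K_1\subset\Omega$ with $G(K_i)\supset K_0\cup K_1$ for $i=0,1$.*

*Proof.* Choose $a$, two functions $\sigma_1,\sigma_2$ of the form (3.5), and points $\eta,\eta+w\in\Omega^*$ at which $\sigma_2/\sigma_1$ takes different values. Then $a$ and $w$ are linearly independent. Put
$$W=\Omega^*\cap(\eta+\operatorname{span}\{a,w\}),$$
and fix $b_0\in I_a$. The numbers $y$ for which the line $\eta+yw+\mathbb Ra$ meets $W$ form an open interval. For such $y$, let $s(y)$ be the point of this line at which $\partial_ah=b_0$. The curve $s$ is continuous.

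Consider a product of projections onto hyperplanes or half-spaces with normals in $\operatorname{span}\{a,w\}$, whose last factor is $P_{a,b_0}$. It maps this curve into itself, and so induces a continuous self-map of the parameter interval. We call the induced map a *hyperplane map* if only hyperplanes are used.

**Step 1.** *Steering two points.* Let $\sigma_i$ correspond to $b<b'$. For small $|t|$, the product $P_{a,b_0}P_{a+tw,b'}P_{a,b}$ is defined and induces
$$y\mapsto y+t\,\lambda(P_{a,b}s(y);a+tw,b')=y+t\,\sigma_i(s(y))+o(t),$$
locally uniformly in $y$.

Reparametrize the curve by $r=\int dy/\sigma_1(s(y))$, which ranges over an open interval $Y$, and write $s(r)$ for its points. We obtain hyperplane maps, jointly continuous in $(t,r)$, with
$$\Gamma_t(r)=r+t+o(t),\qquad \Gamma'_t(r)=r+t\,q(r)+o(t)$$
locally uniformly in $r$. Here $q=\sigma_2/\sigma_1$ is continuous and not constant.

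Take $r_0<r_1$ with $q(r_0)\ne q(r_1)$. Move the origin of $r$ to the first point of $[r_0,r_1]$ at which $q=q(r_1)$. Then, for some $L_0>0$,
$$[-L_0,L_0]\subset Y,\qquad q(-L)\ne q(0)\quad(0<L<L_0).$$

Let $O=\{(r,r')\in Y^2:0<r'-r<L_0\}$. Fix a pair in $O$, and let $R\subset Y^2$ be the set of its images under hyperplane maps. We claim that
$$O\subset\overline R,\qquad (-L,0)\in R\quad(0<L<L_0).\tag{3.6}$$

The closure $\overline R$ in $Y^2$ is invariant under hyperplane maps. Also $(\Gamma_{t/N})^N(r)\to r+t$ whenever $r,r+t\in Y$. So $\overline R$ is invariant under simultaneous translations within $Y$. Consequently
$$\Lambda=\{L\in(0,L_0):(-L,0)\in\overline R\}$$
is nonempty, and it is relatively closed.

For $L\in\Lambda$, consider the maps
$$(t,t')\mapsto\big(\Gamma'_{t'}\Gamma_t(r),\ \Gamma'_{t'}\Gamma_t(r')\big).$$
When $(r,r')=(-L,0)$, the derivative at $(t,t')=(0,0)$ has the independent columns $(1,1)$ and $(q(-L),q(0))$. Hence the image of a small circle winds around $(-L,0)$. By stability of the degree, $(-L,0)$ has a neighborhood $U$ which is contained in the range of this map for every $(r,r')\in U$. Since $R$ meets $U$, we get $U\subset R$. Thus $\Lambda$ is open, so $\Lambda=(0,L_0)$, and (3.6) follows.

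**Step 2.** *Turning one side of the curve onto the other.* Put $\zeta=s(0)$ and $z=\nabla h(\zeta)$. For $\xi\in W$, define
$$\psi(\xi)=h(\xi)-h(\zeta)-\langle z,\xi-\zeta\rangle,\qquad X(\xi)=\big(\langle\nabla h(\xi)-z,w\rangle,\ \langle\nabla h(\xi)-z,a\rangle\big).$$
The convex function $\psi\ge0$ and its gradient $X$ vanish only at $\zeta$. The sets $\{\psi\le c\}$ are compact for small $c$ and shrink to $\zeta$ as $c\to0$. By strict monotonicity of $\nabla h$, the vector $X(s(r))$ has polar angle $0$ for $r>0$ and polar angle $\pi$ for $r<0$.

Let $n_\theta=(\cos\theta)a-(\sin\theta)w$, and put
$$H_\theta=\{x:\langle x-z,n_\theta\rangle=0\},\qquad H_\theta^-=\{x:\langle x-z,n_\theta\rangle\le0\}.$$
If $X(\xi)$ has polar angle $\vartheta$, then
$$\langle\nabla h(\xi)-z,n_\theta\rangle=|X(\xi)|\sin(\vartheta-\theta).\tag{3.7}$$

Fix a small $L>0$, and let $\xi_0=s(-L)$ and $c=\psi(\xi_0)$. Put $\theta_j=\pi-j\pi/N$, and obtain $\xi_{j}$ from $\xi_{j-1}$ by projecting onto $H_{\theta_{j}}$, for $1\le j\le N$. Each step minimizes $\psi$ on a line, so all $\xi_j$ lie in $\{\psi\le c\}$.

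Write $\xi_{j+1}=\xi_j+\lambda_jn_{\theta_{j+1}}$. Uniform continuity of $\lambda$ on compact sets gives $|\lambda_j|\le\varepsilon_N$ for all $j$, where $\varepsilon_N\to0$. Let $M$ be the maximum of $|X|$ on $\{\psi\le c\}$. By convexity and (3.7),
$$\psi(\xi_j)-\psi(\xi_{j+1})\le\langle\nabla h(\xi_j)-z,\xi_j-\xi_{j+1}\rangle\le\varepsilon_NM\pi/N.$$

For large $N$, all $\xi_j$ therefore lie in $\{c/2\le\psi\le c\}$, where $|X|$ is bounded away from zero. The differences $X(\xi_{j+1})-X(\xi_j)$ are uniformly small. By induction, $X(\xi_j)$ has polar angle $\theta_j$ and not $\theta_j-\pi$. In particular $\xi_N=s(L')$ for some $L'>0$, and $L'\to0$ as $L\to0$. We have found a hyperplane map $\Phi$ with
$$\Phi(-L)=L',\qquad\Phi(0)=0.$$

Now replace each $H_{\theta_j}$ by $H^-_{\theta_j}$ and append $P_{a,b_0}$. By (3.7), the points $\xi_j$ do not change, and the points $s(r)$ with $r\ge0$ do not move. The induced map $\Phi^-$ thus satisfies
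$$\Phi^-(-L)=\Phi^-(L')=L',\qquad\Phi^-(0)=0.$$

**Step 3.** *Conclusion.* Assertion (a) follows from (3.6), with $x(r)=\nabla h(s(r))$. Next choose $L$ in Step 2 so that $L,L'<L_0/3$.

By (3.6), some hyperplane map $\Gamma$ sends $(0,L')$ to $(-L,0)$. Then $\Gamma\Phi$ exchanges $-L$ and $0$, which proves (b).

Again by (3.6), some hyperplane map $\Gamma$ sends $(0,L')$ so close to $(-L_0/3,L_0/3)$ that $\Gamma(0)<-L$ and $\Gamma(L')>L'$. Then $\Gamma\Phi^-$ exceeds $L'$ at both ends of $[-L,L']$ and is less than $-L$ at $0$. So each of $(-L,0)$ and $(0,L')$ contains a compact interval whose image covers $[-L,L']$. Their images under $\nabla h\circ s$ are the sets required in (c). ■

We can now give the classification.

**Theorem 3.1.** *Let $E$ be a real reflexive Banach space with $\dim E\ge2$. Let $f$ be a Legendre function on $E$ such that $\nabla f$ and $\nabla f^*$ are norm continuous. The following are equivalent.*

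(i) *$f$ is quadric. That is, $E$ is isomorphic to a Hilbert space and $f$ is affinely equivalent to one of the six functions of Section 1.*

(ii) *Some metric on $\Omega$ inducing the norm topology makes every $\Pi_C$ nonexpansive.*

(iii) *Some metric on $\Omega$ inducing the norm topology makes every projection onto a hyperplane nonexpansive.*

(iv) *For every finite product $G$ of Bregman projections, every orbit of $G$ with a norm cluster point in $\Omega$ converges in norm to a fixed point of $G$.*

(v) *No finite product of projections onto hyperplanes has an orbit of period two.*

*If these conditions hold, then an equation (2.2) holds after normalization at any point of $\Omega$. If they fail, then some finite product of projections onto half-spaces has a horseshoe.*

*Proof.* The argument has five steps.

**Step 1.** *Condition (i) implies (ii)–(v).*

Lemma 3.2 gives (ii), and hence (iii). To prove (iv), let $p\in\Omega$ be a cluster point of $x_k=G^kx_0$. The numbers $d(x_{k+1},x_k)$ are nonincreasing, so
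$$d(Gp,p)=\lim_kd(x_{k+1},x_k)=d(G^2p,Gp).$$
Suppose that $v=Gp-p\ne0$. As the factors of $G$ are applied to the pair $(Gp,p)$, equality holds in Lemma 3.2 each time. The difference of the two points therefore keeps the direction $v$, and the value of $u_v$ at the second point does not change. Thus
$$\langle Gp-p,\nabla f(Gp)-\nabla f(p)\rangle=0,$$
which contradicts strict convexity. So $Gp=p$, and $d(x_k,p)$ decreases to $0$. This proves (iv), and hence (v).

By Lemma 3.3(b), condition (v) implies (H). Condition (iii) also implies (H). Otherwise Lemma 3.3(a) would show that the distance from $x(-L')$ to $x(0)$ is at most the distance from $x(-L)$ to $x(0)$, which tends to $0$ with $L$.

In view of Lemma 3.3(c), it remains to show that (H) implies (2.2) after normalization at an arbitrary point. Assume (H), and normalize $f$. In Steps 2–4 we fix a subspace $Z\subset E^*$ of finite dimension $n\ge2$ and restrict $h$ to $V=Z\cap\Omega^*$. All directions and derivatives are taken in $Z$.

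**Step 2.** *For each $a\ne0$ there are functions $\tau_a,\gamma_a\in C^1(V)$ with $\gamma_a>0$, and a continuous strictly increasing function $\varphi_a$, such that*
$$\partial_ah=\varphi_a\circ\tau_a,\qquad\gamma_a(\xi+ta)=\gamma_a(\xi),\qquad\tau_a(\xi+ta)=\tau_a(\xi)+\frac t{\gamma_a(\xi)}.\tag{3.8}$$

Fix $b_0\in I_a$, put $\alpha=\lambda(\cdot\,;a,b_0)$, and let $\gamma_a$ be one of the functions (3.5). By (H),
$$\lambda(\xi;a,b)=\alpha(\xi)+\mu(b)\gamma_a(\xi),$$
where $\mu$ is continuous and strictly increasing. The left side vanishes at $b=\partial_ah(\xi)$, and $\alpha(\xi+ta)=\alpha(\xi)-t$. So (3.8) holds with $\tau_a=-\alpha/\gamma_a$ and $\varphi_a=\mu^{-1}$.

To obtain differentiability, put
$$m_b(\xi)=\min\{h(\xi+ta)-bt:\xi+ta\in V\}.$$
As a function of $\xi$, this has the continuous subgradient $h'(P_{a,b}\xi)$. It is therefore $C^1$, with that derivative. As a function of $b$, it has the continuous supergradient $-\lambda(\xi;a,b)$. Hence
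$$m_b=m_{b_0}-(b-b_0)\alpha-\Big(\int_{b_0}^b\mu\Big)\gamma_a.\tag{3.9}$$
The integral is strictly convex in $b$. So for any three distinct values of $b$, (3.9) expresses $\alpha$ and $\gamma_a$ as linear combinations of the corresponding functions $m_b$. This proves the claim.

**Step 3.** *The function $h$ is $C^\infty$ on $V$, and $h''$ is positive definite somewhere.*

We first prove the following statement for $k\ge1$ and linearly independent $a,a'$.

$(*)$ If $\tau_a,\tau_{a'},\tau_{a+a'}$ are $C^k$ and have pairwise independent differentials at $\xi$, then $\varphi_a$ is $C^k$ with positive derivative near $\tau_a(\xi)$.

Restrict to a plane through $\xi$ on which the differentials remain pairwise independent, and use $s=\tau_a$ and $t=\tau_{a'}$ as local coordinates. The identity $\partial_ah+\partial_{a'}h=\partial_{a+a'}h$ becomes
$$\varphi_a(s)+\varphi_{a'}(t)=\varphi_{a+a'}(T(s,t))$$
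on a rectangle, where $T\in C^k$ and $T_s,T_t\ne0$.

A monotone function is differentiable almost everywhere. Given $s$, we can thus choose $t$ so that $\varphi_{a+a'}$ is differentiable at $T(s,t)$. Hence $\varphi_a$ is differentiable at every $s$, and likewise $\varphi_{a'}$ at every $t$. Differentiating along the level curves of $T$ gives
$$\varphi_a'(s)=\varphi_{a'}'(t)\,T_s(s,t)/T_t(s,t).$$
Fixing $t$ with $\varphi_{a'}'(t)\ne0$ proves $(*)$.

For any basis $(a_i)$ of $Z$, the $C^1$ map $(\tau_{a_i})_i:V\to\mathbb R^n$ is injective, because $h'$ is. By the constant rank theorem, its derivative is invertible on a dense open set. Apply this to one basis, and to all bases obtained from it by replacing some $a_i$ with $a_i+a_j$, $j\ne i$. At a point common to these finitely many dense open sets, $(*)$ applies to every $a_i$ with $k=1$. We obtain an open ball $U\subset V$ on which $h$ is $C^2$ and $h''$ is positive definite.

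Now suppose that $h\in C^k(V)$ for some $k\ge1$. We first show that every $\tau_a$ is $C^k$ on $V$. For $k=1$ this is Step 2. For $k\ge2$, (3.8) gives
$$\partial_a^2h=\varphi_a'(\tau_a)/\gamma_a.$$
So if $b\in\partial_ah(U)$, then $\partial_a^2h>0$ on the entire level set $\{\partial_ah=b\}$. For such $b$, the implicit function theorem gives $P_{a,b}\in C^{k-1}$, and hence $m_b\in C^k(V)$. Three such values in (3.9) give $\tau_a\in C^k(V)$.

On $U$, the differential of $\tau_a$ is a positive multiple of $h''[a,\cdot]$. So $(*)$ shows that $\varphi_a$ is $C^k$ on the open set $\tau_a(U)$, for every $a\ne0$. Therefore $\partial_ah$ is $C^k$ near any $\eta\in V$ with $\partial_ah(\eta)\in\partial_ah(U)$.

For a given $\eta$, this condition holds whenever $a$ is annihilated by $h'(\xi)-h'(\eta)$ for some $\xi\in U$. Since $h'(U)$ is open and $n\ge2$, these directions include two distinct hyperplanes of $Z$, and so they span $Z$. Hence $h\in C^{k+1}(V)$, and the claim follows by induction.

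**Step 4.** *There are a number $\kappa$, a linear form $e$ and a positive definite quadratic form $Q$ on $Z$ such that*
$$\kappa h^2+2(1+e)h=Q\quad\text{on }V.\tag{3.10}$$

Let $V_0$ be a connected component of the open set where $h''$ is positive definite. For $\xi\in V_0$ and $a,w\ne0$, (3.8) shows that
$$\frac{h''[a,w]}{h''[a,a]}=\gamma_a\,\partial_w\tau_a$$
is an affine function of $t$ along $\xi+ta$, for small $|t|$. Write $A=h''[a,a]$ and $B=h''[a,w]$, and let dots denote derivatives in $t$ at $t=0$. The second derivative of $B/A$ vanishes, so
$$A^2\ddot B-2A\dot A\dot B-A\ddot AB+2\dot A^2B=0.$$

For fixed $\xi$ and $w$, this is an identity between polynomials in $a$. The positive definite form $A$ is irreducible over $\mathbb R$, since $n\ge2$, and $B$ is a nonzero linear form. Hence $A$ divides $\dot A=h'''[a,a,a]$. With subscripts on functions denoting partial derivatives, this means that
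$$h_{ijk}=\omega_ih_{jk}+\omega_jh_{ik}+\omega_kh_{ij}$$
for some covector $\omega$.

The rest of this step is the Maschke–Pick–Berwald argument. Let $(h^{jk})$ be the inverse Hessian. Contracting with $h^{jk}$ gives $(n+2)\omega=(\log\det h'')'$. Thus $\varrho=(\det h'')^{-1/(n+2)}$ satisfies
$$\varrho h_{ijk}+\varrho_ih_{jk}+\varrho_jh_{ik}+\varrho_kh_{ij}=0.\tag{3.11}$$
Differentiate in the $l$th variable, and subtract the same identity with $k$ and $l$ exchanged:
$$\varrho_{il}h_{jk}+\varrho_{jl}h_{ik}=\varrho_{ik}h_{jl}+\varrho_{jk}h_{il}.$$
Contracting with $h^{jk}$ gives $\varrho_{il}=\kappa h_{il}$ for a smooth function $\kappa$. Another differentiation gives $\kappa_kh_{il}=\kappa_lh_{ik}$, and contracting with $h^{il}$ gives $(n-1)\kappa_k=0$. So $\kappa$ is constant, and $\varrho=\kappa h+\ell_0$ on $V_0$ with $\ell_0$ affine.

It follows that $\varrho$ stays bounded, and $\det h''$ stays away from zero, near any boundary point of $V_0$ in $V$. Hence $V_0=V$. Multiply $\varrho$, $\kappa$ and $\ell_0$ by a positive constant so that $\ell_0(0)=\varrho(0)=1$. By (3.11), all third derivatives of $\kappa h^2+2\ell_0h$ vanish. At $0$ this function and its gradient vanish, and its Hessian is $2h''(0)$. This proves (3.10).

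**Step 5.** *The kernel $f$ satisfies (2.2).*

The terms of orders two, three and four at $0$ in (3.10) determine $Q$, $e$ and $\kappa$ uniquely. The data for different subspaces $Z$ are therefore compatible. So (3.10) holds on $\Omega^*$, with a linear form $e$ and a positive definite quadratic form $Q$ on $E^*$.

For small $\xi\neq0$, put $h_\pm=h(\pm\xi)>0$. Comparing (3.10) at $\xi$ and $-\xi$ gives
$$2e(\xi)(h_++h_-)=(h_--h_+)\big(2+\kappa(h_++h_-)\big).$$
Hence $e$ is bounded near $0$, and then so is $Q$. Thus both are continuous.

Since $\nabla f$ is continuous and vanishes at $0$, we have $f(x)=o(\|x\|)$. The inequality
$$h(\xi)\ge t\|\xi\|-\sup_{\|x\|\le t}f(x)$$
then shows that $h$ has a positive infimum on each small sphere about $0$. By (3.10), $Q\ge h$ near $0$. So $Q^{1/2}$ is an equivalent Hilbert norm on $E^*$, and $h$ satisfies (2.2). By Lemma 2.3, so does $f=h^*$. ■

Theorem 3.1 settles both questions for the kernels in common use.

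**Corollary 3.1.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge2$. Conditions (ii)–(v) hold for the generalized projections of $E$ if and only if the norm of $E$ is Hilbertian.*

*Proof.* Take $f=\frac12\|\cdot\|^2$, normalized at $0$. Replacing $x$ by $tx$ in (2.2) and comparing the coefficients of $t^2$ gives $\|x\|=|x|$. The converse is row 1. ■

**Corollary 3.2.** *Let $f(x)=\sum_{i=1}^n\phi_i(x_i)$, $n\ge2$, be a Legendre function which is not a quadratic polynomial, for example the Boltzmann–Shannon, Burg or Fermi–Dirac entropy. Then (ii)–(v) fail, and (1.2) has a horseshoe for some finite family of half-spaces.*

*Proof.* Suppose that (2.2) holds after normalization. Differentiating it three times gives
$$\rho f_{ijk}+\rho_if_{jk}+\rho_jf_{ik}+\rho_kf_{ij}=0.$$
For $i=j\ne k$ this reads $\rho_kf_{ii}=0$. Hence $\rho\equiv1$, which forces $\kappa=0$ and $e=0$. So $f$ is quadratic. ■

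## 4. APPLICATIONS

Let $f$ satisfy (2.2), and let $d$ be the metric of Lemma 3.1. The next lemma shows that every $d$-nonexpansive mapping satisfies (1.1) at its fixed points. Symmetric rescalings of Bregman distances, such as the one it provides, are studied in [19].

**Lemma 4.1.** *For $z,x\in\Omega$,*
$$d(z,x)=\int_0^{D(z,x)}\frac{ds}{\sqrt{2\rho(z)s-\kappa s^2}}.\tag{4.1}$$

*Proof.* Let $v=x-z\neq0$, $\delta=f(x)-f(z)$ and $D=D(z,x)$, so that $u_v(x)=\delta+D$. The polynomial $(y,t)\mapsto\kappa t^2+2\ell(y)t-|y|^2$ vanishes at $(x,f(x))$ and at $(z,f(z))$. Expanding it about the first point gives $p_v(\delta)=2\rho(x)D$. Also $(v|e)+\kappa\delta=\rho(x)-\rho(z)$. Hence (3.2) yields
$$\rho(x)f''(x)[v,v]=p_v(\delta+D)=2\rho(z)D-\kappa D^2.$$
Apply this at $x_t=z+tv$, and put $\psi(t)=D(z,x_t)$. Then $\psi'(t)=tf''(x_t)[v,v]$, so the $g$-speed of the segment is $\psi'/\sqrt{2\rho(z)\psi-\kappa\psi^2}$. Since segments are shortest paths, (4.1) follows. ■

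The shrinking projection method of Takahashi, Takeuchi and Kubota [15], used in [1], can now find cycles of sets that have no common point. Given Lemma 4.1, the argument is the standard one; compare [16].

**Theorem 4.1.** *Let $f$ be a quadric kernel, and let $S:\Omega\to\Omega$ be $d$-nonexpansive with $F(S)\ne\emptyset$. For instance, $S$ may be any product of Bregman projections that has a fixed point. Define*
$$\begin{cases}x_0\in\Omega,\quad M_0=E,\\ \xi_k=\nabla f(x_k),\quad\eta_k=\nabla f(Sx_k),\\ M_{k+1}=\{z\in M_k:\langle z,\xi_k-\eta_k\rangle\le h(\xi_k)-h(\eta_k)\},\\ x_{k+1}=\Pi_{M_{k+1}}x_0.\end{cases}$$
*Then $\{x_k\}$ converges strongly to the minimizer of $D(\cdot,x_0)$ on $F(S)$.*

*Proof.* For $z\in\Omega$, the new inequality in $M_{k+1}$ says that $D(z,Sx_k)\le D(z,x_k)$. By (4.1), $F(S)\subset M:=\bigcap_kM_k$. So the sequence and the point $p=\Pi_Mx_0$ are well defined.

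The numbers $D(x_k,x_0)$ are nondecreasing and at most $D(p,x_0)$. Hence $\{x_k\}$ is bounded, and its weak cluster points lie in $M$. Weak lower semicontinuity gives $D(x_k,x_0)\to D(p,x_0)$. By Lemma 2.1,
$$D(p,Sx_k)\le D(p,x_k)\le D(p,x_0)-D(x_k,x_0)\to0.$$
By (4.1), $x_k\to p$ and $Sx_k\to p$. Thus $p\in F(S)\subset M$, and the assertion follows. ■

For row 4, we also obtain an analogue of Theorem 1.1 without compactness. The fixed point and weak convergence parts of the proof adapt classical arguments [17,18].

**Theorem 4.2.** *Let $\Omega$ be the open unit ball of a Hilbert space, and let $f(x)=1-\sqrt{1-|x|^2}$. Let $C_1,\dots,C_m$ be closed convex sets meeting $\Omega$, one of them contained in a ball about $0$ of radius less than $1$. Then $G=\Pi_{C_m}\cdots\Pi_{C_1}$ has a fixed point, and every orbit of $G$ converges weakly to a fixed point.*

*Proof.* Here $\kappa=-1$, $e=0$ and $\rho=\sqrt{1-|x|^2}$. Formula (4.1) becomes
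$$\cosh d(z,x)=\frac{1-(z|x)}{\rho(z)\rho(x)}.\tag{4.2}$$
The $d$-bounded sets are those lying in smaller concentric balls. On each such ball, $g$ is uniformly equivalent to the inner product. By Lemma 3.2, $G(\Omega)$ is $d$-bounded. Let $x_k=G^kx_0$.

**Step 1.** *The mapping $G$ has a fixed point.* Let $\operatorname{LIM}$ be a Banach limit and put $c=\operatorname{LIM}1/\rho(x_k)$. Define $p\in\Omega$ by $c\,(z|p)=\operatorname{LIM}\,(z|x_k)/\rho(x_k)$ for all $z$. By (4.2),
$$\operatorname{LIM}\cosh d(z,x_k)=c\rho(p)\cosh d(z,p).$$
By nonexpansiveness and shift invariance, the left side is no larger at $z=Gp$ than at $z=p$. So $Gp=p$.

**Step 2.** *We have $d(x_k,x_{k+1})\to0$.* The distances $d(x_k,p)$ decrease to some $r$, and we may assume $r>0$. Apply the factors of $G$ to the pair $(x_k,p)$. All resulting points lie in one $d$-bounded set, and the loss of distance at each factor tends to $0$.

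Consider one factor, in the notation of (3.4). By (3.3), the loss is at least the integral of $1-\cos\theta$ with respect to $g$-length along $[y,x]$, where $\theta$ is the $g$-angle between $x-y$ and $x'-y'$. The segment has length at least $r$. By uniform equivalence of the inner products, the ordinary angle between these two vectors tends to $0$. Summing over the factors, the angle between $x_k-p$ and $x_{k+1}-p$ tends to $0$.

Thus one of $x_k,x_{k+1}$ is within $o(1)$ of the segment joining $p$ to the other. That segment is a shortest path, and both distances to $p$ tend to $r$. The claim follows.

**Step 3.** *The orbit converges weakly to a fixed point.* Let $x_{k_j}\rightharpoonup q$. Then $q\in\Omega$, and we may assume that $\rho(x_{k_j})$ converges. By (4.2), for some $c'>0$,
$$\lim_j\cosh d(z,x_{k_j})=c'\cosh d(z,q),\qquad z\in\Omega.\tag{4.3}$$
Step 2 gives $d(Gq,x_k)\le d(q,x_k)+o(1)$, so (4.3) forces $Gq=q$.

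If $q'\ne q$ were another weak cluster point, it would also be fixed. Both $\lim_kd(q,x_k)$ and $\lim_kd(q',x_k)$ would then exist, and by (4.3) each would be strictly smaller than the other. Hence $x_k\rightharpoonup q$. ■
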